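# Sharp Excess Risk Bounds for Simple and Collapsed Variational Inference in Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Gaussian process predicts through $M$ inducing points, so part of its risk remains however much data it sees. The paper determines how this remainder compares with that of the best $M$ features when the prior is correct. The answer depends on the variational approximation. Under square loss and with the best inducing points, the collapsed approximation, whose variational bound is exact, loses the factor $M+1$ familiar from the Nyström method. We show that the simple approximation loses only $(1+\sqrt{M+1})/2$, and that this constant is attained for every $M$. The simple approximation also comes within $1+\epsilon$ of the best $k$ features using about $k/(4\sqrt\epsilon)$ points instead of order $k/\epsilon$. For log-convex spectra, $k+2$ points come within $\pi/2$. The constants $1/4$ and $\pi/2$ are optimal as well. All three bounds are achieved by volume sampling with the square of the kernel operator, whereas the standard rules for placing inducing points can lose a factor linear in $M$.

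## 1 Introduction

Inducing points are the standard device for scaling Gaussian process (GP) regression, and several variational approximations are available for fitting the distribution of the inducing variables. Sheth and Khardon [1] distinguish three: the simple approximation $q^\star_{2A}$ of [2], the collapsed approximation $q^\star_{2Bj}$, and an intermediate algorithm $q^\star_{2Bi}$ that coincides with FITC [3]. For a smoothed version of the last one they bound the risk of the Bayesian predictor by that of the best point estimate of the inducing variables, plus a vanishing term. This leaves two questions. How good is that competitor? And does the collapsed algorithm, which has the tightest variational bound, reach it?

The quality of inducing points is usually measured by the trace error of the Nyström approximation. The best $M$ points are within a factor $M+1$ of the best rank-$M$ approximation, and this is sharp [4, 5]. Order $k/\epsilon$ points are necessary and sufficient to come within $1+\epsilon$ of rank $k$ [6]. The work of [7] improves the factor to $O(\alpha)$ for eigenvalues $j^{-\alpha}$ and to $O(1+\delta M)$ for eigenvalues $(1-\delta)^j$; see [8] for a recent survey. The analysis of variational GPs in [9] is built on this trace error. As we show in Section 2, it describes the limiting square loss of the collapsed algorithm, but it can greatly overstate that of the simple one.

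The mean of the simple approximation is a ridge regression on the span of $M$ kernel translates [10]. Convergence rates for this estimator are known [11, 12], but they leave constants or logarithms in the number of inducing variables unspecified. The closest work to ours is [13, 14], which bounds interpolation and least squares errors for determinantal nodes and fixed targets in the reproducing kernel Hilbert space. The modified Nyström method [15] uses the same least squares projector, with error measured in Frobenius norm. To our knowledge, no worst-case factor below $M+1$ was known for the prediction error studied here.

In this paper we find the sharp factors. Let $\tau_k$ be the error of the best $k$ features. For square loss, large samples and optimally placed points, the results are as follows.

| | collapsed, $q^\star_{2Bj}$ | simple, $q^\star_{2A}$ |
|---|---|---|
| worst ratio to $\tau_M$ | $M+1$ | $(1+\sqrt{M+1})/2$ |
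| points sufficient for $(1+\epsilon)\tau_k$ | $\Theta(k/\epsilon)$ | $k+1+k/(4\sqrt\epsilon)$ |
| worst ratio to $\tau_{M-2}$, log-convex spectra | unbounded | $\pi/2$ |

The first two entries on the left follow from [4, 6] once the limit of the algorithm is identified. The right column is our main contribution, and each entry comes with a lower bound that holds for all placements of the points. When the residual variance is small relative to the noise, the same quantities govern log loss and FITC joins the right column.

Finally, we show that the gain requires a different way of placing the points. Ordinary volume sampling, minimizing the Nyström error, and maximizing the variational bound can each lose a factor of order $M$.

## 2 Preliminaries

### 2.1 Model, Predictors and Risk

A *model* consists of a separable metric space $X$, a probability measure $\rho$ with full support, and a continuous covariance kernel $K$ with $\kappa=\sup_xK(x,x)<\infty$. By Mercer's theorem in the form of [16], $K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ everywhere, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_j$ orthonormal in $L^2(\rho)$. We assume there are at least $M+1$ eigenvalues and write $\tau_k=\sum_{j>k}\lambda_j$. Norms of functions are in $L^2(\rho)$.

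The target is drawn from the prior, $f=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$ with independent standard normal $\xi_j$. Examples are i.i.d. given $f$, with $x_i\sim\rho$ and $y_i\sim\mathcal N(f(x_i),\sigma_Y^2)$.

An *inducing set* is a tuple $U\in X^M$ with $K_{UU}$ nonsingular. It may depend on the model but, except in Section 5, not on $f$ or the sample. Put
$$w=f(U),\qquad a(x)=K_{UU}^{-1}K_{Ux},\qquad \sigma^2(x)=K_{xx}-K_{Ux}^TK_{UU}^{-1}K_{Ux}.$$
Given $q(w)=\mathcal N(m,V)$, the Bayesian predictor at $x$ is $\mathcal N(a^Tm,\ \sigma_Y^2+\sigma^2(x)+a^TVa)$. Its expected log loss on a new example is denoted $r_{2Bay}(q)$, as in [1]. We measure excess risk over a predictor that knows $f$, in square loss and in rescaled log loss:
$$e_{\rm sq}(q)=\|f-a^Tm\|^2,\qquad e_{\log}(q)=2\sigma_Y^2\Big(r_{2Bay}(q)-\tfrac12\log(2\pi e\sigma_Y^2)\Big).$$
If the predictive mean is confined to a fixed space of dimension $k$, its expected squared error is at least $\tau_k$. Projection on $\phi_1,\dots,\phi_k$ attains this value.

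### 2.2 Variational Learners and Their Limits

Let $A$ have rows $a(x_i)^T$, and let $R$ be the covariance of $(f(x_i))_{i\le n}$ given $w$ and the inputs. With a Gaussian likelihood, unconstrained $q$ and no smoothing, each algorithm of [1] listed above returns the posterior of $w\sim\mathcal N(0,K_{UU})$ under a likelihood $\mathcal N(y\mid Aw,\Sigma)$, where
$$\Sigma=\sigma_Y^2I\ \ (q^\star_{2A}),\qquad \Sigma=\sigma_Y^2I+\operatorname{diag}R\ \ (q^\star_{2Bi}),\qquad \Sigma=\sigma_Y^2I+R\ \ (q^\star_{2Bj}).$$
Thus $q^\star_{2Bj}$ is the exact posterior of $w$. (We use "collapsed" in the sense of [1]. Elsewhere the word often refers to the optimized bound of $q^\star_{2A}$.)

Define the interpolation error and the projection error,
$$\mathcal I(U)=\mathrm E\|f-a^Tw\|^2=\int\sigma^2\,d\rho,\qquad \mathcal P(U)=\mathrm E\min_m\|f-a^Tm\|^2 .$$
The first is the Nyström trace error. The second is the error of the best point estimate. The following lemma connects them to the algorithms (proof in supplementary material).

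**Lemma 1.** *Fix $U$ and let $b=\sup_x\sigma^2(x)/\sigma_Y^2$. For each algorithm both excess risks converge almost surely as $n\to\infty$. Writing $\bar e$ for the expectation of the limit,*
$$\bar e_{\rm sq}(2Bj)=\mathcal I,\qquad \bar e_{\rm sq}(2A)=\mathcal P,\qquad \mathcal P\le\bar e_{\rm sq}(2Bi)\le(1+b)\mathcal P,$$
$$\frac{\mathcal I}{1+b}\le\bar e_{\log}(2Bj)\le\mathcal I,\qquad \frac{\mathcal P}{1+b}\le\bar e_{\log}(2Bi)\le\bar e_{\log}(2A)\le\mathcal P+\frac b2\,\mathcal I .$$

Our lower bounds use discrete models. Any positive definite matrix $T$ of finite trace defines one, through $\rho_i=T_{ii}/\operatorname{tr}T$ and $K_{ij}=T_{ij}/\sqrt{\rho_i\rho_j}$. The isometry $g\mapsto(\sqrt{\rho_i}\,g(i))_i$ sends $f$ to a $\mathcal N(0,T)$ vector, so the $\lambda_j$ are the eigenvalues of $T$. Let $E_U$ select the columns in $U$ and let $\Pi(W)$ be the orthogonal projector on the range of $W$. Then
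$$\mathcal I(U)=\operatorname{tr}\big[(I-\Pi(T^{1/2}E_U))T\big],\qquad \mathcal P(U)=\operatorname{tr}\big[(I-\Pi(TE_U))T\big].\tag{1}$$
If $T$ has size $M+1$ and $U$ omits the index $i$, the two ranges are orthogonal to the $i$th columns of $T^{-1/2}$ and $T^{-1}$ respectively. Hence
$$\mathcal I(U)=1/(T^{-1})_{ii},\qquad \mathcal P(U)=(T^{-1})_{ii}/(T^{-2})_{ii}.\tag{2}$$

## 3 Volume Sampling with the Squared Kernel

Given positive summable weights $\omega_j$, let $J$ be a random set of $M$ indices with probability $p(J)\propto\prod_{j\in J}\omega_j$. Write $\pi_j=\Pr(j\in J)$, and let $s_m$ be the $m$th elementary symmetric sum of the weights. Let
$$G_U=\sum_j\omega_j\,\phi_j(U)\phi_j(U)^T .$$
*Volume sampling with weights $\omega$* draws $U$ with density proportional to $\det G_U$ with respect to $\rho^{\otimes M}$. Since $G_U$ and $K_{UU}$ have the same null space, the result is an inducing set. If $\Phi_{UJ}$ has columns $\phi_j(U)$, $j\in J$, then the Cauchy–Binet formula and orthonormality give
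$$\det G_U=\sum_J\Big(\prod_{j\in J}\omega_j\Big)(\det\Phi_{UJ})^2,\qquad\int(\det\Phi_{UJ})^2\,d\rho^{\otimes M}=M!\,.\tag{3}$$

Ordinary volume sampling has $\omega_j=\lambda_j$. In that case $\sigma^2(x)\det K_{UU}$ is the determinant for the $M+1$ points $(U,x)$, and (3) yields the classical bound [4]
$$\mathrm E\,\mathcal I(U)=\frac{(M+1)s_{M+1}}{s_M}=\sum_j\lambda_j(1-\pi_j)\le(M+1)\tau_M.\tag{4}$$

We instead take $\omega_j=\lambda_j(\lambda_j+\gamma)$ for some $\gamma\ge0$, and call the resulting law $\nu_\gamma$. Here $G_U=\int K_{Ux}K_{Ux}^T\,d\rho(x)+\gamma K_{UU}$. For finite $X$ this is a fixed-size determinantal point process with matrix $T^2+\gamma T$, which can be sampled in polynomial time [17]. Only the finite-sample bound needs $\gamma>0$. For that purpose define
$$\mathcal P_\gamma(U)=\mathrm E\min_m\big(\|f-a^Tm\|^2+\gamma\,m^TK_{UU}^{-1}m\big),\qquad \mathcal P_0=\mathcal P.$$
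The next calculation is the volume sampling identity of [13], applied to the kernel with eigenvalues $\omega_j$.

**Lemma 2.** *For $U\sim\nu_\gamma$, $\ \mathrm E\,\mathcal P_\gamma(U)\le\sum_j\lambda_j(1-\pi_j)+M\gamma$, with equality if $\gamma=0$.*

*Proof.* Substitute $m=K_{UU}\alpha$. The objective becomes $\|f\|^2-2\alpha^Tv+\alpha^TG_U\alpha$, where $v=\sum_j\lambda_j^{3/2}\xi_j\phi_j(U)$. Therefore
$$\mathcal P_\gamma(U)=\sum_j\big(\lambda_j-\lambda_j^3\,\phi_j(U)^TG_U^{-1}\phi_j(U)\big).$$
By the matrix determinant lemma,
$$\omega_j\,\phi_j(U)^TG_U^{-1}\phi_j(U)\,\det G_U=\det G_U-\det\big(G_U-\omega_j\phi_j(U)\phi_j(U)^T\big).$$
The right side is the part of the sum (3) with $j\in J$, and it vanishes whenever $\det G_U$ does. Integrating gives $\mathrm E[\phi_j(U)^TG_U^{-1}\phi_j(U)]=\pi_j/\omega_j$. The claim follows from $\lambda_j^3/\omega_j\ge\lambda_j-\gamma$ and $\sum_j\pi_j=M$. ∎

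For $\gamma=0$ the expected error has the same form as in (4), but $J$ now favors the large eigenvalues more strongly. The following exchange argument, which is the key step of the paper, measures the effect.

**Lemma 3.** *Let $c_M=(1+\sqrt{M+1})/2$. For the weights $\omega_j=\lambda_j(\lambda_j+\gamma)$,*
$$\sum_j\lambda_j(1-\pi_j)\le c_M(\tau_M+\gamma).$$

*Proof.* Write $c=c_M$, so that $4c(c-1)=M$. A *move* is a triple $(J,i,j)$ with $i\le M<j$, $i\notin J$ and $j\in J$. It leads to the set $J'=(J\setminus\{j\})\cup\{i\}$, for which $p(J')=p(J)\omega_i/\omega_j$.

Let $D\ge1$ be the number of indices of $J$ above $M$. This is also the number of indices up to $M$ that are missing from $J$. Let $D'\in[1,M]$ be the number of indices of $J'$ up to $M$. By the AM–GM inequality and $\lambda_j(\lambda_j+\gamma/D)\ge\omega_j/D$,
$$\frac{c(\lambda_j+\gamma/D)}{D}\,p(J)+\frac{(c-1)\lambda_j}{D'}\,p(J')\ \ge\ p(J)\sqrt{\frac{M\omega_i}{D^2D'}}\ \ge\ \frac{\lambda_i}{D}\,p(J).$$
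Now sum over all moves. Each pair $(J,i)$ and each pair $(J,j)$ that occurs does so in exactly $D$ moves, and $J$ occurs in $D^2$ moves. Each pair $(J',j)$ that occurs does so in exactly $D'$ moves and has $j\notin J'$. Thus
$$c\sum_{j>M}\lambda_j\pi_j+c\gamma+(c-1)\sum_{j>M}\lambda_j(1-\pi_j)\ \ge\ \sum_{i\le M}\lambda_i(1-\pi_i).$$
Adding $\sum_{j>M}\lambda_j(1-\pi_j)$ to both sides completes the proof. ∎

We also need to compare $J$ with independent sampling. Comparisons of this kind are standard, see [18, 7]. A proof of the following version is in the supplementary material.

**Lemma 4.** *For any weights, if $z>0$ satisfies $\sum_j\omega_j/(\omega_j+z)\le M-1$, then $\pi_j\ge\omega_j/(\omega_j+z)$ for all $j$.*

Put $h(t)=t^2/(1+t^2)$ and $\psi(t)=t/(1+t^2)$. Lemmas 2 and 4 with $z=\theta^2$ show that, for $\theta>0$,
$$\sum_jh(\lambda_j/\theta)\le M-1\quad\Longrightarrow\quad \mathrm E_{\nu_0}\mathcal P(U)\le\theta\sum_j\psi(\lambda_j/\theta).\tag{5}$$

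The last tool gives lower bounds. After a random rotation of the eigenvectors, every inducing set has nearly the error that volume sampling has on average (proof in supplementary material).

**Lemma 5.** *Write $\mathcal E_1=\mathcal I$ and $\mathcal E_2=\mathcal P$, and fix $r\in\{1,2\}$. Let $2\le M<N$, and let $\lambda_1,\dots,\lambda_N\in[1/B,B]$ satisfy $M-1\le\sum_j\lambda_j^r/(1+\lambda_j^r)\le M$. There is a matrix $T$ with these eigenvalues such that every inducing set satisfies*
$$\mathcal E_r(U)=\sum_j\frac{\lambda_j}{1+\lambda_j^r}+O(\sqrt N).$$
*The implied constant depends only on $B$.*

## 4 Sharp Bounds on Excess Risk

### 4.1 General Bounds Against Optimal Features

**Theorem 6 (Bound Against the Best $M$ Features).** *In every model,*
$$\mathrm E_{\nu_0}\mathcal P(U)\le\frac{1+\sqrt{M+1}}2\,\tau_M .$$
*For every $M$ there is a model in which every inducing set has $\mathcal P(U)=\frac{1+\sqrt{M+1}}2\,\tau_M$.*

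*Proof.* The upper bound is Lemmas 2 and 3 with $\gamma=0$. For the converse we use the simplex example of [4] with a different parameter. Let
$$T_{N,\epsilon}=I_N-(1-\epsilon)\mathbf 1\mathbf 1^T/N,\qquad 0<\epsilon<1.$$
Its eigenvalues are $1,\dots,1,\epsilon$, and $(T_{N,\epsilon}^{-r})_{ii}=(N-1+\epsilon^{-r})/N$. For $N=M+1$ we have $\tau_M=\epsilon$, and (2) gives, for every $U$,
$$\frac{\mathcal P(U)}{\tau_M}=\frac{1+M\epsilon}{1+M\epsilon^2},\qquad\frac{\mathcal I(U)}{\tau_M}=\frac{M+1}{1+M\epsilon}.\tag{6}$$
At $\epsilon=1/(2c_M)$ we have $M\epsilon=2(c_M-1)$ and $M\epsilon^2=(c_M-1)/c_M$, so the first ratio equals $c_M$. ∎

**Corollary 7 (Bound on Bayes Risk).** *The supremum over models of $\inf_U\bar e_{\rm sq}/\tau_M$ is $c_M$ for $q^\star_{2A}$ and $M+1$ for $q^\star_{2Bj}$, at every noise level. The supremum over models of $\lim_{\sigma_Y\to\infty}\inf_U\bar e_{\log}/\tau_M$ is $c_M$ for $q^\star_{2A}$ and $q^\star_{2Bi}$, and $M+1$ for $q^\star_{2Bj}$.*

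*Proof.* Combine Lemma 1 with Theorem 6, with (4), and with (6) as $\epsilon\to0$. For log loss, use $b\le\kappa/\sigma_Y^2$ and $\mathcal P\le\mathcal I\le\kappa$, which hold uniformly in $U$. ∎

Equation (6) also answers our second question. As $\epsilon\to0$ the simple algorithm becomes optimal, while the collapsed one has $M+1$ times its error for every $U$. The collapsed algorithm therefore need not compete with the best point estimate, even under the correct model. It learns the true values $f(U)$, and these are not the best coefficients for prediction.

**Remark 1.** Taking $T=W^TW$ gives a statement about any matrix $W$ of full column rank. There are $M$ columns $W_U$ such that projecting the rows of $W$ on the range of $W^TW_U$ has squared Frobenius error at most $c_M$ times the best rank-$M$ error. One further multiplication thus lowers the sharp constant of column subset selection from $M+1$ to $c_M$. This parallels the effect of power iteration on spectral-norm bounds for Gaussian sketches [19].

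We next allow more inducing points than the competitor has features.

**Theorem 8 (Bound with Oversampling).** *Let $C(\beta)=\dfrac{(1+\sqrt{1-\beta})^2}{4\sqrt{1-\beta}}$. For $1\le k\le M-2$, in every model,*
$$\mathrm E_{\nu_0}\mathcal P(U)\le C\Big(\frac k{M-1}\Big)\,\tau_k .$$
*In particular, $M\ge k+1+k/(4\sqrt\epsilon)$ points give error at most $(1+\epsilon)\tau_k$. Conversely, if $M\to\infty$ and $k/M\to\beta\in(0,1)$, there are models with $\min_U\mathcal P(U)/\tau_k\to C(\beta)$.*

*Proof.* For $\beta\in(0,1)$ put $s=\sqrt{1-\beta}$ and $\eta=\beta/(2s)$, so that $\sqrt{1+\eta^2}=(1+s^2)/(2s)$. The substitution $t=\tan(\varphi/2)$ gives
$$\psi(t)+\eta h(t)=\tfrac12(\eta+\sin\varphi-\eta\cos\varphi)=\tfrac t2(1+\cos\varphi+\eta\sin\varphi).$$
Hence, for $t>0$,
$$\psi(t)+\eta h(t)\le\frac{\eta+\sqrt{1+\eta^2}}2=\frac\eta\beta,\qquad \psi(t)+\eta h(t)\le\frac{1+\sqrt{1+\eta^2}}2\,t=C(\beta)\,t.\tag{7}$$
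Equality holds at $t_+=1/s$ in the first bound and at $t_-=(1-s)/(1+s)$ in the second.

For the upper bound take $\beta=k/(M-1)$, and choose $\theta$ with $\sum_jh(\lambda_j/\theta)=M-1$. Apply the first bound in (7) to $j\le k$ and the second to $j>k$:
$$\sum_j\psi(\lambda_j/\theta)+\eta(M-1)\le k\eta/\beta+C(\beta)\tau_k/\theta .$$
The terms containing $\eta$ cancel, and (5) gives the claim. The stated number of points suffices because $C(\beta)-1\le\eta^2/4\le k^2/(16(M-1-k)^2)$.

For the converse take $k$ eigenvalues $t_+$ and $L=\lfloor(M-kh(t_+))/h(t_-)\rfloor$ eigenvalues $t_-$. Then $M-1\le\sum_jh(\lambda_j)\le M$ and $L=\Theta(M)$. Also $k+L\ge(M-1)/h(t_+)>M$ for large $M$. By Lemma 5 and the equality cases of (7), there is a model in which every $U$ has
$$\mathcal P(U)=k\eta/\beta+C(\beta)\tau_k-\eta M+O(\sqrt M)=C(\beta)\tau_k+o(M).$$
Since $\tau_k=Lt_-=\Theta(M)$, the result follows. ∎

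As $C(\beta)=1+\beta^2/16+O(\beta^3)$, the constant $1/4$ is optimal for large $k$ and small $\epsilon$.

### 4.2 Applications to Concrete Kernels

The extremal models above have a sudden drop in the spectrum. When the decay is regular, the factor is an absolute constant. Call a positive sequence *log-convex* if $\lambda_{j+1}/\lambda_j$ is nondecreasing. This includes every power law and every geometric sequence. We have (proof in supplementary material):

**Theorem 9 (Bound for Log-Convex Spectra).** *If the spectrum is infinite and log-convex, then for $M\ge2$*
$$\mathrm E_{\nu_0}\mathcal P(U)\le\frac\pi2\,\tau_{M-2}.$$
*On this class of models, $\pi/2$ cannot be decreased even for the best $U$, and $\inf_U\mathcal I(U)/\tau_{M-2}$ is unbounded.*

*More generally, suppose $\bar\lambda_j/B\le\lambda_j\le\bar\lambda_j$ for all $j>j_0$, where $(\bar\lambda_j)_{j>j_0}$ is an infinite log-convex sequence. Then $\mathrm E_{\nu_0}\mathcal P(U)\le\frac\pi2B^2\,\tau_{M-j_0-2}$ for $M\ge2j_0+2$.*

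**Squared exponential:** With Gaussian inputs on the line, the eigenvalues are exactly geometric [20, Section 4.3.1]. For every lengthscale and every $k$, therefore, $k+2$ inducing points come within $\pi/2$ of $k$ eigenfunctions.

**Matérn:** With uniform inputs on a cube, $\lambda_j\sim cj^{-\alpha}$, where $\alpha>1$ depends on smoothness and dimension [21]. In Theorem 9 we may then take $B$ arbitrarily close to $1$ by choosing $j_0$ large, and $\tau_{M-j_0-2}/\tau_M\to1$. This gives a bound independent of both parameters:

**Corollary 10.** *If $\lambda_j\sim cj^{-\alpha}$ with $\alpha>1$, then $\limsup_{M\to\infty}\mathrm E_{\nu_0}\mathcal P(U)/\tau_M\le\pi/2$.*

### 4.3 Bounds for Finite Samples

A leave-one-out calculation carries Theorem 6 over to every sample size, at the cost of a factor that depends only on the signal-to-noise ratio (proof in supplementary material).

**Theorem 11.** *Let $\gamma=\sigma_Y^2/(n+1)$ and $\chi=1+\kappa/\sigma_Y^2$. For every $U$, with expectations over $f$ and a sample of size $n$,*
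$$\mathrm E\,e_{\rm sq}(q^\star_{2A})\le\chi^2\,\mathcal P_\gamma(U),\qquad \mathrm E\,e_{\log}(q^\star_{2A})\le\chi\,\mathcal P_\gamma(U)+\frac b2\,\mathcal I(U).$$
*Moreover, $\mathrm E_{\nu_\gamma}\mathcal P_\gamma(U)\le c_M\tau_M+(M+c_M)\,\sigma_Y^2/(n+1)$.*

## 5 Standard Rules for Placing the Points

Three common rules for choosing $U$ are (i) ordinary volume sampling, (ii) minimizing $\mathcal I(U)$, and (iii) maximizing the variational bound of $q^\star_{2A}$. That bound is [2]
$$\log\mathcal N(y\mid0,\ AK_{UU}A^T+\sigma_Y^2I)-\operatorname{tr}R/(2\sigma_Y^2).$$
Divided by $n$, it converges to a constant minus $\big(\min_m\|f-a^Tm\|^2+\mathcal I(U)\big)/(2\sigma_Y^2)$. We take rule (iii) to maximize this limit, so its choice depends on $f$.

**Theorem 12.** *Let $M\ge15$. For each of the three rules there is a model in which the expected limiting value of $e_{\rm sq}(q^\star_{2A})$ is at least $M\tau_M/32$, although some inducing set has $\mathcal P(U)\le2\tau_M$.*

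*Proof.* Let $T=\frac18I_\ell\oplus T_{N,1/N}$ with $\ell+N=M+1$ and $N\ge8$, so that $\tau_M=1/N$. By (2), omitting an index of the second block gives
$$\mathcal I=\frac N{2N-1}>\frac12,\qquad\mathcal P=\frac{2N-1}{N^2+N-1}\le2\tau_M.$$
Omitting an index of the first block gives $\mathcal I=\mathcal P=1/8$. The realized projection error is then $\xi^2/8$ for a standard normal $\xi$.

For rules (ii) and (iii) take $\ell=1$. Rule (ii) omits the first index and has error $1/8$. Rule (iii) omits it whenever $\xi^2\le3$, so its error is at least $\frac18\mathrm E[\xi^2\mathbf 1\{\xi^2\le3\}]>\frac1{16}$.

For rule (i) take $\ell=\lfloor(M+1)/2\rfloor$. Index $i$ is omitted with probability proportional to $(T^{-1})_{ii}$. The first block therefore has probability $8\ell/(8\ell+2N-1)\ge1/2$, and the error is at least $1/16$.

In all cases $1/16=N\tau_M/16\ge M\tau_M/32$. ∎

## 6 Discussion

The paper determines the worst-case price of predicting through inducing points rather than optimal features. The Nyström factors $M+1$ and $k/\epsilon$ describe interpolation, which is what the collapsed approximation performs in the limit. An algorithm that fits the inducing variables to the prediction loss pays only about the square root in $M$ and in $1/\epsilon$. The mismatch between variational objectives and risk, emphasized in [1], thus has a cost growing with $M$, both in the choice of $q$ and in the choice of $U$.

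The results have several limitations. They average over a correct prior, whereas the bounds of [1] are agnostic. For log loss the constants are sharp only in the limit of small residual variance relative to the noise, because $\sigma^2(x)$ enters the predictive variance of all three algorithms. The lower bounds of Section 4 concern points chosen without seeing the labels. Finally, the standard exact sampler for $\nu_\gamma$ uses the whole kernel matrix. We do not know whether the factor $O(\sqrt M)$ can be reached in time nearly linear in the number of candidate points.

## References

[1] R. Sheth and R. Khardon. Excess risk bounds for the Bayes risk using variational inference in latent Gaussian models. NIPS, 2017.

[2] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. AISTATS, 2009.

[3] E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. NIPS 18, 2006.

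[4] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

[5] M.-A. Belabbas and P. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. PNAS, 2009.

[6] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.

[7] M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS, 2020.

[8] E. Epperly, D. Kressner and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

[9] D. Burt, C. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. JMLR, 2020.

[10] V. Wild, M. Kanagawa and D. Sejdinovic. Connections and equivalences between the Nyström method and sparse variational Gaussian processes. Preprint, 2021.

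[11] A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. NIPS, 2015.

[12] D. Nieman, B. Szabó and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. JMLR, 2022.

[13] A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. ICML, 2020.

[14] A. Belhadji, R. Bardenet and P. Chainais. Signal reconstruction using determinantal sampling. arXiv:2310.09437, 2023.

[15] S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. JMLR, 2013.

[16] I. Steinwart and C. Scovel. Mercer's theorem on general domains. Constructive Approximation, 2012.

[17] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. Foundations and Trends in Machine Learning, 2012.

[18] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. Annals of Mathematical Statistics, 1964.

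[19] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[20] C. Rasmussen and C. Williams. Gaussian Processes for Machine Learning. MIT Press, 2006.

[21] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. Transactions of the AMS, 1963.

[22] E. Meckes. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, 2019.

# Supplementary material

## A Details for Section 2

**Proof of Lemma 1 (Limits):** Put $u(x)=\sigma^2(x)/\sigma_Y^2\in[0,b]$. The coordinates of $a$ are bounded, continuous and linearly independent. Since $\rho$ has full support, $\int aa^Td\rho$ is nonsingular.

For $q^\star_{2A}$ and $q^\star_{2Bi}$, apply the strong law given $f$ to $V^{-1}=K_{UU}^{-1}+A^T\Sigma^{-1}A$ and $m=VA^T\Sigma^{-1}y$. It shows that $V\to0$, and that $m$ tends to the minimizer of $\|f-a^Tm\|^2$ and of $\int(f-a^Tm)^2/(1+u)\,d\rho$, respectively.

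For $q^\star_{2Bj}$, note that $\frac1n\sum_iy_i\phi_j(x_i)\to\sqrt{\lambda_j}\xi_j$ almost surely. The infinite sample thus determines every $\xi_j$, and hence $w$. Martingale convergence gives $m\to w$ and $V\to0$.

Both risks are continuous in $(m,V)$, and at $V=0$
$$e_{\log}=\int\Big[\sigma_Y^2\Big(\log(1+u)-\frac u{1+u}\Big)+\frac{(f-a^Tm)^2}{1+u}\Big]d\rho .$$
The limit of $q^\star_{2Bi}$ minimizes this expression over $m$. The claims for $q^\star_{2A}$ and $q^\star_{2Bi}$ now follow from $1\le1+u\le1+b$ and
$$0\le\log(1+u)-\frac u{1+u}\le\frac{u^2}2.\tag{8}$$
For $q^\star_{2Bj}$ we have $\mathrm E(f(x)-a(x)^Tw)^2=\sigma_Y^2u(x)$. So $\bar e_{\rm sq}=\mathcal I$, and $\bar e_{\log}=\sigma_Y^2\int\log(1+u)\,d\rho$ lies between $\mathcal I/(1+b)$ and $\mathcal I$. ∎

## B Details for Section 3

**Proof of Lemma 4 (Inclusion probabilities):** The hypothesis forces $M\ge2$. Fix $j$, let $s'_m$ be the elementary symmetric sums with $\omega_j$ removed, and put $z_m=s'_m/s'_{m-1}$. For sets of size $m$, the inclusion probability of $j$ is $\pi_j^{(m)}=\omega_j/(\omega_j+z_m)$.

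Newton's inequalities, which pass to summable sequences in the limit, give $z_M\le z_{M-1}$. The number
$$z^*=\frac{s_M}{s_{M-1}}=\frac{s'_M+\omega_js'_{M-1}}{s'_{M-1}+\omega_js'_{M-2}}$$
does not depend on $j$ and is a weighted average of $z_M$ and $z_{M-1}$. Hence
$$\pi_j^{(M)}\ge\frac{\omega_j}{\omega_j+z^*}\ge\pi_j^{(M-1)}.$$
Summing the second inequality over $j$ gives $\sum_j\omega_j/(\omega_j+z^*)\ge M-1$, so $z^*\le z$. The first inequality then proves the lemma. ∎

**Proof of Lemma 5 (Random rotation):** Use volume sampling with $\omega_j=\lambda_j^r$. By (4) and Lemma 2, the average of $\mathcal E_r(U)$ is $\sum_j\lambda_j(1-\pi_j)$, whatever the eigenvectors are.

Choose $z\ge1$ with $\sum_j\omega_j/(\omega_j+z)=M-1$. Both $\pi_j$ (by Lemma 4) and $\omega_j/(\omega_j+1)$ are at least $\omega_j/(\omega_j+z)$, and both sum to at most $M$. Thus $\sum_j|\pi_j-\omega_j/(\omega_j+1)|\le2$, and the average is within $2B$ of $\sum_j\lambda_j/(1+\lambda_j^r)$. It remains to find eigenvectors for which all values $\mathcal E_r(U)$ are within $O(\sqrt N)$ of each other.

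Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $T=O\Lambda O^T$, with $O$ Haar distributed on $SO(N)$. By (1),
$$\mathcal E_r(U)=\operatorname{tr}\big[(I-\Pi(W))\Lambda\big],\qquad W=\Lambda^{r/2}O^TE_U .$$
The law of $W$ does not depend on $U$. Let $W'$ correspond to another rotation $O'$, and let $W^+$ be the pseudoinverse, so that $\|W^+\|\le B$. The two projectors have equal rank, which gives
$$\|\Pi(W)-\Pi(W')\|_F=\sqrt2\,\|(I-\Pi(W'))(W-W')W^+\|_F\le\sqrt2\,B^2\|O-O'\|_F .$$
Since $\|\Lambda\|_F\le B\sqrt N$, the value $\mathcal E_r(U)$ is a $\sqrt{2N}B^3$-Lipschitz function of $O$.

We use the following concentration inequality [22, Theorem 5.17]. If $F$ is $L$-Lipschitz on $SO(N)$ in Frobenius norm, then
$$\Pr(|F-\mathrm EF|\ge t)\le2\exp\big(-(N-2)t^2/(24L^2)\big).$$
For $t$ a sufficiently large absolute multiple of $B^3\sqrt N$, this probability is below $2^{-N}$. A union bound over the subsets $U$ gives a rotation for which every $\mathcal E_r(U)$ is within $t$ of their common mean. ∎

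## C Details for Section 4

**Proof of Theorem 9 (Upper bound):** We prove the general statement; the first one is the case $j_0=0$, $B=1$. Put
$$\zeta(t)=\min(t,1)-h(t),\qquad g=\psi-\tfrac\pi2\,\zeta .$$
We first show that every infinite summable log-convex sequence $(t_j)$ satisfies
$$\sum_jg(t_j)\le\pi/2.\tag{9}$$

For $t\le1$ we have $g(t)=\psi(t)\big(1-\frac\pi2(1-t+t^2)\big)$, which is negative because $1-t+t^2\ge3/4$. For $t\ge1$ we have $g(t)=(t-\pi/2)/(1+t^2)$. So $g$ is negative below $\pi/2$ and positive above it. Direct integration gives $\int_0^\infty\psi\,dt/t=\pi/2$ and $\int_0^\infty\zeta\,dt/t=1$. Therefore $\int_0^\infty g\,dt/t=0$.

The sequence decreases strictly to $0$. Define $\mu(t)=1/\log(t_j/t_{j+1})$ on $(t_{j+1},t_j]$, and $\mu=0$ above the first term. By log-convexity $\mu$ is nonincreasing. The sign pattern of $g$ then gives $g(t)\mu(t)\le g(t)\mu(\pi/2)$ for all $t$, so $\int_0^\infty g\mu\,dt/t\le0$.

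The measure $\mu\,dt/t$ has mass one on each interval $(t_{j+1},t_j]$. On that interval $g(t_j)-g(t)\le\int_{t_{j+1}}^{t_j}(g')_+$. Averaging and summing yields
$$\sum_jg(t_j)\le\int_0^\infty g\mu\,\frac{dt}t+\int_0^\infty(g')_+\,dt\le\frac12+\frac\pi4 .$$
The last step holds because $\psi$ and $\zeta$ each increase from $0$ to $1/2$ and then decrease to $0$. This proves (9).

Now let $k=M-j_0-2\ge j_0$. Put $t_j=\bar\lambda_j/\theta$ for $j>j_0$, with $\theta$ chosen so that $\sum_{j>j_0}h(t_j)=k+1$. By (9),
$$\sum_{j>j_0}\psi(t_j)\le\frac\pi2\Big(\sum_{j>j_0}\min(t_j,1)-k\Big)\le\frac\pi2\Big(\sum_{j>k}t_j-j_0\Big).$$
The hypothesis of (5) holds, since $\sum_jh(\lambda_j/\theta)\le j_0+k+1=M-1$. Moreover $\psi\le1/2$ everywhere, and $\psi(\lambda_j/\theta)\le B\psi(t_j)$ for $j>j_0$. Hence
$$\mathrm E_{\nu_0}\mathcal P(U)\le\theta\Big(\frac{j_0}2+B\sum_{j>j_0}\psi(t_j)\Big)\le\frac\pi2B\sum_{j>k}\bar\lambda_j\le\frac\pi2B^2\tau_k .\qquad∎$$

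**Proof of Theorem 9 (Lower bounds):** Fix $H>0$ and take the geometric spectrum
$$\lambda_j=\exp\big(-H(j-M-\tfrac12)/M\big),\qquad j\ge1.$$
As $M\to\infty$, $\tau_{M-2}\sim M/H$. The first $2M$ eigenvalues lie in $[e^{-H},e^H]$ and come in reciprocal pairs. Thus $\sum_{j\le2M}\lambda_j^r/(1+\lambda_j^r)=M$ for both values of $r$.

For given $r$, let $T_1$ be the matrix that Lemma 5 provides for these $2M$ eigenvalues, and let $T=T_1\oplus\operatorname{diag}(\lambda_j)_{j>2M}$. By (1), the error of any inducing set is at least its error in the first block. That error can only decrease if the points in the block are completed to $M$ points. So every $U$ has
$$\mathcal E_r(U)\ge\sum_{j\le2M}\frac{\lambda_j}{1+\lambda_j^r}-O(\sqrt M).$$
For $r=2$ the sum is a Riemann sum, and its ratio to $\tau_{M-2}$ tends to $\int_{-H}^Hdv/(2\cosh v)$. This tends to $\pi/2$ as $H\to\infty$. For $r=1$ the sum equals $M$, and the ratio tends to $H$, which is arbitrary. ∎

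**Proof of Theorem 11 (Finite samples):** The last claim is Lemmas 2 and 3. For the others, draw $n+1$ examples. By exchangeability, the expected risk after $n$ examples equals the expected average leave-one-out loss. Condition on the inputs, form $A$ and $R$ from all $n+1$ of them, and put
$$Q=AK_{UU}A^T,\qquad Z=\sigma_Y^2(Q+\sigma_Y^2I)^{-1},\qquad d_i=\sigma_Y^2(1-Z_{ii})+(ZRZ)_{ii}.$$

Let $(m_i,V_i)$ be the output of $q^\star_{2A}$ without example $i$, and write $a_i=a(x_i)$. Gaussian conditioning in the working model $y\sim\mathcal N(0,Q+\sigma_Y^2I)$ gives
$$y_i-a_i^Tm_i=\frac{(Zy)_i}{Z_{ii}},\qquad\sigma_Y^2+a_i^TV_ia_i=\frac{\sigma_Y^2}{Z_{ii}}.$$
Since $a_i^TV_ia_i\le Q_{ii}\le\kappa$, we have $1\le1/Z_{ii}\le\chi$. The true covariance of $y$ is $Q+\sigma_Y^2I+R$, so
$$\mathrm E(y_i-a_i^Tm_i)^2=\frac{\sigma_Y^2}{Z_{ii}}+\frac{(ZRZ)_{ii}}{Z_{ii}^2}.$$
Subtracting $\sigma_Y^2$ shows that the excess square loss at $i$ is at most $\chi^2d_i$.

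The predictive variance at $i$ is $\sigma_Y^2(1+u_i)/Z_{ii}$, where $u_i=Z_{ii}R_{ii}/\sigma_Y^2\le b$. The rescaled excess log loss is therefore
$$\sigma_Y^2\Big(\log\frac1{Z_{ii}}+\log(1+u_i)-\frac{u_i}{1+u_i}\Big)+\frac{(ZRZ)_{ii}}{Z_{ii}(1+u_i)}\le\chi d_i+\frac b2R_{ii},$$
by (8) and $\log v\le v-1$. The expectation of $R_{ii}$ over the inputs is $\mathcal I(U)$.

It remains to bound the average of the $d_i$. We have $\sigma_Y^2(I-Z)=ZQ$ and $Z^2\preceq Z$. With $\mathbf f=(f(x_i))_i$,
$$\sum_id_i\le\operatorname{tr}\big[Z(Q+R)\big]=\mathrm E_f[\mathbf f^TZ\mathbf f]=\mathrm E_f\min_m\Big(\sum_i(f(x_i)-a_i^Tm)^2+\sigma_Y^2\,m^TK_{UU}^{-1}m\Big).$$
Take the expectation over the inputs. Moving it inside the minimum can only increase the right side, and gives $(n+1)\mathcal P_\gamma(U)$. ∎
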